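\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,bm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\hmu}{\bm{\hat\mu}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Covariate Adjustment That Improves on Subsample Means Under Adaptive Random Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Negi and Wooldridge proved that, under i.i.d.\ assignment, separate regression adjustment (SRA) estimates a vector of potential outcome means at least as precisely as the subsample means. We extend this guarantee to experiments whose assignment probabilities depend on earlier data in an arbitrary known way, including bandit designs whose treatment shares do not converge. SRA itself can then be worse by an unbounded factor. We construct an estimator that reruns the assignment rule on reshuffled data. If every level keeps a minimum probability in the last $r$ of $N$ rounds, it dominates the subsample means of the first $N-r$ units under every convex loss. If the minimum holds throughout, its scaled mean squared error matrix exceeds that of the full-sample means by at most $O(r/N)$, uniformly over rules, and we establish first-order gains for batched designs and Thompson sampling. When the shares converge at a mild rate, the estimator attains the semiparametric efficiency bound without a correct outcome model.
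\end{abstract}

\section{Introduction}

Many experiments now let their own results steer the assignment of treatment. Clinical trials shift patients toward the therapy that is doing well [\citet{robertson}], and field and online experiments are run in waves or by bandit algorithms [\citet{hadad}]. When such an experiment ends, the researcher still wants the potential outcome (PO) mean of every treatment level. The subsample means (SM) remain the obvious estimator, and baseline covariates remain the obvious source of extra precision. What is missing is an assurance that using the covariates will not backfire.

For i.i.d.\ assignment, that assurance is the main theorem of \citet{nw}, NW hereafter. With $G\geq2$ levels, they prove that the asymptotic variance matrix of SM exceeds that of separate regression adjustment (SRA) by a positive semi-definite (PSD) matrix, whether or not the conditional means are linear. They also rank SRA above pooled regression adjustment (PRA), and show that it reaches the semiparametric efficiency bound when the conditional means are correctly specified. The ranking has since been carried to other designs, but to our knowledge not to outcome-adaptive designs in which the treatment shares fail to converge to constants. This case is common. When two levels perform about equally well, the shares chosen by a bandit algorithm can remain random in the limit [\citet{zjm}].

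In this paper the assignment probabilities may be arbitrary known functions of all earlier data. We first show that the theorem of NW is then false for SRA. It fails in a correctly specified Gaussian model after one arbitrarily small change of probabilities at an interim analysis. Recalibrating the regression cannot repair this. The failure extends to every estimator that matches SRA in non-adaptive experiments and uses only the data and the realized probabilities.

We then restore the theorem with an estimator that uses the assignment rule itself, which we call replay adjustment (RP). It reruns the rule on reshuffled observations, keeps the reruns whose group sizes are close to the observed ones, and averages their subsample means. The last $r$ of the $N$ units supply spare observations for the reruns. At every sample size, RP dominates the subsample means of the first $N-r$ units under all convex losses. For rules with probabilities bounded away from zero, it follows that
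\[
N\cdot\MSE(\hmu_{RP})\preceq N\cdot\MSE(\hmu_{SM})+O(r/N)\,\mathbf I,
\]
where MSE is the mean squared error matrix, $\preceq$ is the PSD order, and $\hmu_{SM}$ uses all $N$ units. The remainder is uniform over rules. No convergence, smoothness, or batch structure is assumed.

The guarantee is not obtained by giving up the gain. We bound the gain from below in designs with random limiting shares, and the bound reduces to the largest possible first-order gain under i.i.d.\ assignment. In the setting of NW, RP attains the efficiency bound with no model for the conditional means, so it is asymptotically at least as precise as SM, PRA, and SRA.

\textbf{Related Literature:} For two treatment levels, the efficiency of SRA is studied by \citet{tsiatis} and \citet{lin}, among others. \citet{zhaoding} treat multiarmed completely randomized experiments, and \citet{ye} treat covariate-adaptive randomization. \citet{cohen} calibrate a misspecified nonlinear fit so that it does no harm, and \citet{bannick} do so jointly for many levels under covariate-adaptive designs. \citet{kelley} compare adjustments at second order, and \citet{mani} compute the finite-sample price of adjustment in a related problem. In none of these papers does assignment respond to outcomes. Our large-sample results do not cover rules that look at the current unit's covariates, so they complement those for covariate-adaptive designs.

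The closest work on outcome-adaptive assignment is of two kinds. \citet{yehuma} show that interacted regression is still the best of the three usual linear estimators under the doubly adaptive biased coin of \citet{huzhang}, whose shares converge. \citet{hadad} and \citet{lizhao} allow nonconvergent probabilities and develop inference for augmented inverse probability weighted estimators. Augmentation aims to improve on inverse probability weighting, which is a different benchmark from SM. For example, with useless covariates and preset probabilities that differ across batches, the augmented estimator has a larger asymptotic variance than SM, by Jensen's inequality.

Our construction borrows several ideas. The variance reduction is an instance of the Rao--Blackwell theorem [\citet{blackwell}]. \citet{bowden} apply that theorem to a weighted estimator by averaging over reorderings of an adaptive trial, \citet{nair} use reorderings for testing, and \citet{mate} average over counterfactual assignments in trials of allocation policies. Thinning logged data by rejection, and feeding an algorithm from queues of logged observations, come from offline policy evaluation [\citet{lichu}, \citet{mandel}]. Reordering alone leaves SM unchanged. The new step is a random padding that hides the covariate imbalance while preserving exact sufficiency under every rule.

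Section \ref{framework} sets out the framework. Section \ref{estimators} defines the estimators, and section \ref{compare} compares their mean squared errors. Section \ref{seb} treats the efficiency bound, and section \ref{conclusion} concludes.

\section{Potential Outcomes Framework and Assumptions}\label{framework}

Each unit has covariates $\mathbf X\in\mathbb R^d$ and potential outcomes $Y(1),\dots,Y(G)$. The target is $\bm\mu=(\mu_1,\dots,\mu_G)'$, where $\mu_g=\E[Y(g)]$. Units $i=1,\dots,N$ arrive in order. Unit $i$ receives level $A_i$, and $W_{ig}=1\{A_i=g\}$. There are no spillovers, so we observe $Y_i=Y_i(A_i)$. Write $O_i=(\mathbf X_i,Y_i)$ for the observation and $H_i=(A_j,O_j)_{j\leq i}$ for the history. Fix an integer $1\leq r<N$ and put $n=N-r$.

\begin{assumption}[\textbf{Random Sampling}]\label{sampling}
The vectors $[\mathbf X_i,Y_i(1),\dots,Y_i(G)]$ are i.i.d., and $\E|Y(g)|<\infty$ for each $g$.
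\end{assumption}

\begin{assumption}[\textbf{Sequential Random Assignment}]\label{assignment}
Given the covariates and potential outcomes of all units, and given $A_1,\dots,A_{i-1}$, unit $i$ receives level $g$ with probability $\pi_{ig}=\pi_{ig}(H_{i-1})$. The measurable functions $\pi_{ig}(\cdot)$ are known and may depend on $N$. For a known constant $\varepsilon>0$, they satisfy $\pi_{ig}(\cdot)\geq\varepsilon$ for all $g$ and all $i>n$.
\end{assumption}

We call these functions the \textit{rule} and write $\bm\pi_i=(\pi_{i1},\dots,\pi_{iG})'$. The first $n$ rounds are unrestricted. They may follow a deterministic algorithm or suspend some levels. A rule is \textit{clipped} if $\pi_{ig}\geq\varepsilon$ in every round. NW study the clipped rule $\pi_{ig}\equiv\rho_g$.

Covariates enter RP through a \textit{cell} label $C\in\{1,\dots,J\}$, a function of $\mathbf X$ chosen in advance. We allow $\mathbf X$ to include independent randomness generated by the researcher. Let $p_c=\Prob(C=c)$, discard cells of probability zero, and put $p=\min_cp_c$. The estimator also uses a number $B$ of reruns. The main theorem holds for all choices of $r$, $B$, and the cells. The next assumption is used only to measure the gain.

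\begin{assumption}[\textbf{Tuning}]\label{tuning}
The population is fixed and $\E[Y(g)^2]<\infty$ for each $g$. As $N\to\infty$, $B\geq N^G$, $r/N\to0$, $rp^{3/2}/\sqrt N\to\infty$, and $\E[Y(g)|C]\to\E[Y(g)|\mathbf X]$ in mean square.
\end{assumption}

One choice of tuning works for all populations. Take nested finite partitions that generate the Borel sets, with $J\to\infty$, and with probability $1/J$ replace a unit's label by a uniform one. Then $p\geq J^{-2}$, so any $\sqrt N\ll r\ll N$ is allowed if $J$ grows slowly enough. Mean square convergence holds because $\E[Y(g)|\mathbf X]$ can be approximated by a bounded function of the label in a fixed partition, and labels are altered with vanishing probability.

\section{Subsample Means, Regression Adjustment, and Replay Adjustment}\label{estimators}

\subsection{\textit{Subsample Means (SM) and Regression Adjustment}}

Let $N_g(j)=\sum_{i\leq j}W_{ig}$. The vector $\hmu_{SM,j}$ has entries $N_g(j)^{-1}\sum_{i\leq j}W_{ig}Y_i$, with zero for an empty group, and $\hmu_{SM}=\hmu_{SM,N}$. SRA regresses $Y_i$ on $1$ and $\mathbf X_i$ within each level and averages the fitted values over all $N$ units. PRA does the same with a common slope.

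Adaptivity can make these estimators biased and non-normal, even in the limit. We therefore compare the matrices $\MSE(\hmu)=\E[(\hmu-\bm\mu)(\hmu-\bm\mu)']$.

\subsection{\textit{Replay Adjustment (RP)}}

Among the first $n$ units, let $n_c$ count those in cell $c$, and let $N_{gc}$ count those in cell $c$ at level $g$. The estimator is computed in five steps.

\begin{enumerate}
\item \textit{Reserve.} Retain each unit $i>n$ with probability $\varepsilon/\pi_{iA_i}$. Let $R_{gc}$ be the number retained at level $g$ in cell $c$.
\item \textit{Pad.} Independently for each $(g,c)$, draw $D_{gc}$ uniformly from $\{0,\dots,R_{gc}\}$. Form \textit{pool} $(g,c)$ from the $N_{gc}$ observations counted above and the first $D_{gc}$ retained observations of the same level and cell. Its size is $L_{gc}=N_{gc}+D_{gc}$.
\item \textit{Replay.} Shuffle $C_1,\dots,C_n$ uniformly to obtain $C_1^*,\dots,C_n^*$, and independently shuffle each pool. For $i=1,\dots,n$, draw $A_i^*$ from $\bm\pi_i(H_{i-1}^*)$, and let $O_i^*$ be the next unused observation in pool $(A_i^*,C_i^*)$. Here $H_i^*=(A_j^*,O_j^*)_{j\leq i}$.
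\item \textit{Accept or reject.} Accept the replay if it never asks for an observation from an exhausted pool, and it leaves at most $R_{gc}$ observations in each pool $(g,c)$.
\item \textit{Average.} Perform steps 3 and 4 independently $B$ times, and let $B^*$ be the number accepted. Then $\hmu_{RP}$ is the average of $1+B^*$ vectors: $\hmu_{SM,n}$ and the subsample means of the accepted replays.
\end{enumerate}

Steps 1 and 2 are performed once. The replays depend on the data only through
\[
\cS=\big\{\mathbf R=(R_{gc}),\ (n_c),\ \text{the unordered pools}\big\}.
\]
They require at most $Bn$ evaluations of the rule.

To see why this is a covariate adjustment, write a subsample mean as an average of cell means with weights $N_{gc}/N_g(n)$. These weights differ by chance from $n_c/n$. A replay leaves the cell means almost unchanged but redraws the weights, so averaging removes chance imbalance. Some imbalance may be implied by the group sizes that the rule chose, and the acceptance step keeps that part. Without padding, an accepted replay would use exactly the original observations and return $\hmu_{SM,n}$.

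\section{Comparing the Mean Squared Errors}\label{compare}

\subsection{\textit{Comparing Separate RA to SM}}

We begin by showing that a new estimator is needed. Call an estimator \textit{rule-blind} if it is computed in the same way for all rules from $H_N$, the realized values of $\bm\pi_1,\dots,\bm\pi_N$, and possibly independent randomness.

\begin{theorem}[Failure of SRA under adaptive assignment]\label{failure}
Let $G=2$ and $\tau=\mu_1-\mu_2$.

(a) Let $X$ and $U$ be independent standard normal variables, and let $Y(1)=X+U=-Y(2)$. Fix any $e\in(1/2,1)$ and take $N$ even. Assign level 1 with probability $1/2$ in the first half. In the second half, assign it with probability $e$ if
\[
\xi_N=(2/N)^{1/2}\sum_{i\leq N/2}W_{i1}Y_i>2,
\]
and with probability $1/2$ otherwise. Under this rule,
\begin{equation}\label{fail}
\liminf_{N\to\infty}N\cdot\MSE(\hat\tau)>\lim_{N\to\infty}N\cdot\MSE(\hat\tau_{SM})
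\end{equation}
for $\hat\tau=\hat\tau_{SRA}$. Moreover, \eqref{fail} holds for every rule-blind $\hat\tau$ that equals $\hat\tau_{SRA}+o_p(N^{-1/2})$ under the two non-adaptive rules that fix the second-half probability at $e$ and at $1/2$.

(b) Let $X=\pm1$ with equal probabilities, $Y(1)=X$, and $Y(2)=0$. For every $\eta>0$ there are $\varepsilon>0$ and a clipped rule with
\[
\limsup_{N\to\infty}N\cdot\MSE(\hat\tau_{SM})\leq\eta\quad\text{and}\quad\liminf_{N\to\infty}N\cdot\MSE(\hat\tau_{SRA})\geq1.
\]
\end{theorem}

Appendix \ref{proofs} contains the proof. Under i.i.d.\ assignment, the error of SM is the error of SRA plus an uncorrelated imbalance term. Adaptivity lets the group sizes depend on both terms, which can make them negatively correlated.

In part (a), SRA is the maximum likelihood estimator of a correctly specified Gaussian model. Regular efficient estimators are equivalent to it under the two non-adaptive rules. An estimator that is both efficient there and never worse than SM must therefore use more than the realized probabilities. It needs to know something about what the rule would have done with other data.

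\subsection{\textit{Comparing Replay Adjustment to SM}}

The following is our main result.

\begin{theorem}[Efficiency of RP relative to SM]\label{main}
Let Assumptions \ref{sampling} and \ref{assignment} hold, with any $N$, $r$, $B$, and cells.

(a) We have $\E(\hmu_{RP})=\E(\hmu_{SM,n})$, and
\[
\E[\phi(\hmu_{RP})]\leq\E[\phi(\hmu_{SM,n})]\quad\text{for every convex }\phi:\mathbb R^G\to\mathbb R.
\]
If $s^2\equiv\sum_g\E[Y(g)^2]<\infty$, then
\begin{equation}\label{identity}
\MSE(\hmu_{SM,n})-\MSE(\hmu_{RP})=\E\left[\frac{B^*}{1+B^*}\,\Var(\hmu_{SM,n}|\cS)\right],
\end{equation}
which is PSD.

(b) If $s<\infty$, the rule is clipped, and $r\leq N/2$, then
\[
N\cdot\MSE(\hmu_{RP})\preceq N\cdot\MSE(\hmu_{SM})+Ks^2\frac rN\,\mathbf I,
\]
where $K$ depends only on $G$ and $\varepsilon$.
\end{theorem}

The proof is in Appendix \ref{proofs}. Its key step is that, given $\cS$, the actual experiment has exactly the distribution of an accepted replay. Hence RP averages conditionally independent copies of $\hmu_{SM,n}$. It inherits whatever bias the rule induces and can only reduce dispersion. No moments of the covariates are needed.

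With $r=o(N)$, part (b) is the PSD comparison of NW's Theorem 1, now valid uniformly over all clipped rules. The proof of part (a) also applies without change in two further cases. The rule may depend on the current label $C_i$, and SM may be replaced by any integrable statistic of $H_n$, such as a weighted estimator.

\subsection{\textit{The Size of the Gain}}

Let $m_g=\E[Y(g)|\mathbf X]-\mu_g$, and let $\bm\Gamma$ have entries $\E(m_gm_{g'})$. For a probability vector $\mathbf e$, define
\[
\bm\Omega(\mathbf e)=[\diag(\mathbf e)-\mathbf e\mathbf e']\circ\bm\Gamma,
\]
where $\circ$ is the entrywise product. This matrix is PSD because
\begin{equation}\label{quad}
\mathbf b'\bm\Omega(\mathbf e)\mathbf b=\sum_{g<g'}e_ge_{g'}\,\E[(b_gm_g-b_{g'}m_{g'})^2].
\end{equation}
The next theorem says that RP collects a gain from every round after the final group sizes become predictable.

\begin{theorem}[Gain when the shares need not converge]\label{gain}
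Let Assumptions \ref{sampling}--\ref{tuning} hold and let the rule be clipped. Let $k=n-\ell\geq0$ be nonrandom with $r=o(\ell)$, and suppose that
\begin{equation}\label{forecast}
N_g(n)-N_g(k)-\ell\pi_{k+1,g}=o_p(rp),\qquad g=1,\dots,G.
\end{equation}
Put $t_g=\max\{N_g(k)+\ell\pi_{k+1,g},\,\varepsilon n/2\}$ and $\mathbf T=\diag(t_1,\dots,t_G)/N$. Then
\[
N\big[\MSE(\hmu_{SM})-\MSE(\hmu_{RP})\big]\succeq\frac1N\sum_{i=k+1}^n\E\big[\mathbf T^{-1}\bm\Omega(\bm\pi_i)\mathbf T^{-1}\big]-o(\ell/N)\,\mathbf I.
\]
\end{theorem}

See Appendix \ref{proofs} for the proof. Consider first a batched design. Suppose that the last batch starts after unit $k$, holds a limiting fraction $f>0$ of the sample, and uses probabilities $\mathbf e$ that depend on the earlier data in any way. The left side of \eqref{forecast} is then $O_p(\sqrt N)$, so the theorem applies. Up to $o(1)$, the scaled gain is at least
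\[
f\,\E[\mathbf T^{-1}\bm\Omega(\mathbf e)\mathbf T^{-1}].
\]
For i.i.d.\ assignment, $k=0$, and this converges to $\diag(\Gamma_{gg}/\rho_g)-\bm\Gamma$. That is NW's gain matrix $\bm\Omega_{\mathbf L}-\bm\Omega_{\mathbf K}$, with conditional means in place of linear projections.

The theorem also covers rules that update after every unit.

\begin{corollary}[Strict improvement in every direction]\label{strict}
Let Assumptions \ref{sampling} and \ref{assignment} hold with $s<\infty$ and a clipped rule satisfying
\begin{equation}\label{cont}
\lim_{f\downarrow0}\ \limsup_{N\to\infty}\ \max_{(1-f)N\leq i<j\leq N}\E\|\bm\pi_j-\bm\pi_i\|=0.
\end{equation}
Suppose that no $m_g$ is zero almost surely and that the $m_g$ are not all proportional. Then there are $\delta>0$ and fixed cells, depending on the population and the rule, such that with $r=\lceil\delta N\rceil$ and $B=N^G$,
\[
\liminf_{N\to\infty}\lambda_{\min}\Big(N\big[\MSE(\hmu_{SM})-\MSE(\hmu_{RP})\big]\Big)>0.
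\]
\end{corollary}

An example is clipped Gaussian Thompson sampling. After unit $i$, it draws for each level an independent normal variable centered at the current subsample mean, with variance $1/[1+N_g(i)]$. It selects the largest draw with probability $1-G\varepsilon$ and a uniform level otherwise. The appendix verifies that
\begin{equation}\label{ts}
\E\|\bm\pi_{j+1}-\bm\pi_{i+1}\|=O\big(\sqrt{(j-i)/N}\big)\quad\text{uniformly over }N/2\leq i<j<N,
\end{equation}
so \eqref{cont} holds.

For this rule, strict dominance is also available with tuning that does not depend on the population. Take $r=\lceil N^{3/4}\rceil$, the cells of section \ref{framework} with $p\geq1/\log N$, and $\ell=\lceil N^{4/5}\rceil$. By \eqref{ts}, the left side of \eqref{forecast} is $O_p(N^{7/10})=o_p(rp)$. If the $m_g$ are as in the corollary, Theorem \ref{gain} and \eqref{quad} show that $\MSE(\hmu_{SM})-\MSE(\hmu_{RP})$ is positive definite for all large $N$.

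\section{Semiparametric Efficiency Bound}\label{seb}

We now show that the protection against adaptivity has no first-order cost when the shares settle down. Under i.i.d.\ assignment with probabilities $\rho_g$, the efficient influence function $\bm\psi_i$ and the efficiency bound are given by
\[
\psi_{ig}=\frac{W_{ig}}{\rho_g}\big[Y_i-\mu_g-m_g(\mathbf X_i)\big]+m_g(\mathbf X_i),\qquad
\mathbf V_*=\diag\left(\frac{\E\,\Var[Y(g)|\mathbf X]}{\rho_g}\right)+\bm\Gamma;
\]
see \citet{cattaneo} and section 6 of NW.

\begin{theorem}[Semiparametric efficiency of RP]\label{efficient}
Let Assumptions \ref{sampling}--\ref{tuning} hold. Suppose that $N_g(n)=n\rho_g+o_p(rp)$ for constants $\rho_g>0$, which need not be known. Then
\[
\sqrt N(\hmu_{RP}-\bm\mu)=N^{-1/2}\sum_{i=1}^N\bm\psi_i+o_p(1)\overset{d}{\to}\mathrm{Normal}(\mathbf 0,\mathbf V_*).
\]
\end{theorem}

Appendix \ref{proofs} gives the proof. The condition holds whenever $N_g(n)=n\rho_g+O_p(\sqrt N)$, as under i.i.d.\ assignment or complete randomization of the first $n$ units. With $r=\lceil N/\log N\rceil$ and $p\geq1/\log N$, any polynomial rate of convergence of the shares is enough.

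In the setting of NW, let $\mathbf V_{SM}$, $\mathbf V_{PRA}$, and $\mathbf V_{SRA}$ be the asymptotic variances. Let $\dot{\mathbf X}\bm\beta_g$ be the linear projection of $Y(g)-\mu_g$ on the demeaned covariates. NW's influence function for SRA can be written as
\[
\psi_{ig}+(W_{ig}/\rho_g-1)\big[m_g(\mathbf X_i)-\dot{\mathbf X}_i\bm\beta_g\big],
\]
and the second term is uncorrelated with $\bm\psi_i$. Together with their Theorems 1 and 2, this gives
\[
\mathbf V_*\preceq\mathbf V_{SRA}\preceq\mathbf V_{SM}\quad\text{and}\quad\mathbf V_{SRA}\preceq\mathbf V_{PRA}.
\]
The first inequality is an equality only if every conditional mean is linear. Thus RP matches or improves on SRA where the theorem of NW applies, and it keeps the guarantee where SRA loses it.

\section{Conclusion}\label{conclusion}

The ranking of SRA above SM does not survive adaptive assignment, but covariates can still be used without harm if the assignment rule is known. Replay adjustment is asymptotically never worse than SM under any clipped rule. It gains at first order in designs with random limiting shares, and it reaches the efficiency bound when the shares converge at a mild rate.

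Several questions remain. We have bounded the gain under random limiting shares only from below, and we do not provide confidence intervals for that case. The reserve of $r$ units is asymptotically negligible but may be costly in a small experiment, and we have not studied its choice numerically.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{proofs}

Throughout, $\|Z\|_2=(\E Z^2)^{1/2}$, and $K$ denotes constants that depend only on $G$ and $\varepsilon$. Put
\[
V_i(g)=Y_i(g)-\mu_g,\qquad M_g(j)=\sum_{i\leq j}W_{ig}V_i(g),\qquad h_g(c)=\E[V(g)|C=c].
\]
By Assumptions \ref{sampling} and \ref{assignment}, the covariates and potential outcomes of unit $i$ are independent of $(H_{i-1},A_i)$.

\begin{lemma}\label{mart}
Fix a population with $s<\infty$.

(i) Let $f_i$ be $V_i(g)$ or $h_g(C_i)$, and let $\omega_i\in[-1,1]$ be a function of $(H_{i-1},A_i)$. Then $Z=\ell^{-1/2}\sum_{i=k+1}^{k+\ell}\omega_if_i$ satisfies $\|Z\|_2\leq s$. The variables $Z^2$ are uniformly integrable over all $N$, $k$, $\ell$, rules, weights, and cells.

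(ii) Let the rule be clipped and $N/2\leq n\leq N$. Put
\[
\cE=\Big\{\min_gN_g(n)\geq\varepsilon n/2\Big\},\qquad\Theta=\sum_g\sum_{i\leq N}\big(|Y_i(g)|+|\mu_g|\big).
\]
Then $\Prob(\cE^c)\leq G\exp(-\varepsilon n/8)$ and $\|\Theta1_{\cE^c}\|_2\leq KsN^{-2}$. Each entry of $\sqrt N(\hmu_{SM,n}-\bm\mu)$ has norm at most $Ks$, and its square is uniformly integrable as $N\to\infty$.
\end{lemma}

\begin{proof}
(i) The summands are martingale differences, which gives the norm bound. Given $\eta>0$, write $V(g)=V'+V''$ with both parts centered, $V'$ bounded, and $\|V''\|_2\leq\eta$. Split $h_g$ into the conditional means of the two parts. The first part of $Z$ has a uniformly bounded fourth moment by Azuma's inequality, and the second has norm at most $\eta$. Uniform integrability follows.

(ii) Given the covariates and potential outcomes of all units, $N_g(n)$ stochastically dominates a Binomial$(n,\varepsilon)$ variable. Chernoff's inequality bounds the conditional probability of $\cE^c$ by $G\exp(-\varepsilon n/8)$. Since $\Theta$ is a function of the potential outcomes and $\|\Theta\|_2\leq KsN$, the second bound follows. The error of the $g$th subsample mean is at most $K|M_g(n)|/N$ on $\cE$ and at most $\Theta$ on $\cE^c$. Now apply (i).
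\end{proof}

\begin{proof}[Proof of Theorem \ref{failure}]
(a) Run the two non-adaptive rules on the same units, with the same first-half assignments. The adaptive experiment, including its realized probabilities, can be taken to equal one of them on $\{\xi_N>2\}$ and the other on the complement. Hence $\hat\tau=\hat\tau_{SRA}+o_p(N^{-1/2})$ under the adaptive rule as well, and limits can be computed branch by branch.

Consider either non-adaptive rule. Let $t$ be the limiting share of level 1, so that $t=1/2$ or $t=1/4+e/2$. Put $x=1/t$ and $y=1/(1-t)$. By the central limit theorem, the variables $\xi_N$, $N^{-1/2}\sum_iW_{ig}X_i$, and $N^{-1/2}\sum_iW_{ig}U_i$ converge jointly to centered normal variables $\xi$, $P_g$, and $Q_g$. The variables $P_1,Q_1,P_2,Q_2$ are independent with variances $t,t,1-t,1-t$. The variable $\xi$ is standard normal. Its covariance is $1/\sqrt8$ with each of $P_1,Q_1$, and zero with $P_2,Q_2$. The fitted slopes converge to $1$ and $-1$, so the scaled errors converge to
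\[
Z_{SM}=x(P_1+Q_1)+y(P_2+Q_2),\qquad Z_{SRA}=2(P_1+P_2)+xQ_1+yQ_2.
\]
These are equal when $t=1/2$.

In the other branch, $1/2<t<3/4$. Let $\gamma=(\xi^2-1)/8$. Then $\E(P_1^2|\xi)=t+\gamma$ and $\E(P_1Q_1|\xi)=\gamma$, so
\[
\E(Z_{SM}^2-Z_{SRA}^2|\xi)=x+y-4+\gamma(3x^2-4x-4)=(2-x)\left[\frac{2t-1}{1-t}-\gamma(3x+2)\right].
\]
With $\varphi$ the standard normal density, $\E[(\xi^2-1)1\{\xi>2\}]=2\varphi(2)$ and $\Prob(\xi>2)\leq\varphi(2)/2$. Thus $\E(\gamma|\xi>2)\geq1/2$. Also $2-x>0$, $(2t-1)/(1-t)<2$, and $3x+2>6$. The display therefore has a negative mean on $\{\xi>2\}$.

Under the adaptive rule, then, the limit law of SM has a strictly smaller second moment than that of $\hat\tau$. Second moments converge for SM by Lemma \ref{mart}(ii), and Fatou's lemma applies to $\hat\tau$. This proves \eqref{fail}.

(b) Fix $\delta\in(0,1/2)$ and put $\varepsilon=\delta^3$. Assign level 1 with probability $1-\varepsilon$ up to the first time $j\geq\delta N$ at which $M_1(j)=\sum_{i\leq j}W_{i1}Y_i$ is zero, and with probability $\varepsilon$ afterward. Let $F$ be the event that no such $j\leq N$ exists. Outside an event of exponentially small probability, $N_1(N)\geq\delta N/2$, and $N_1(N)\geq N/2$ on $F$.

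The successive level 1 outcomes generate a simple random walk. On $F$, apart from the exceptional event, this walk has no zero between steps $\lceil\delta N\rceil$ and $N/2$. The arcsine law for the last zero [\citet{feller}, section III.4] gives
\[
\limsup_N\Prob(F)\leq(2/\pi)\arcsin\sqrt{2\delta}.
\]
We have $\E[M_1(N)^21_{F^c}]\leq\varepsilon N$, because the sum restarts from zero with increments of variance $\varepsilon$. Also $\E[M_1(N)^4]\leq3N^2$, because round $i$ adds at most $6(i-1)+1$ to the fourth moment. Since $|\hat\tau_{SM}|\leq1$, the Cauchy--Schwarz inequality gives
\[
N\cdot\MSE(\hat\tau_{SM})\leq4\varepsilon/\delta^2+4\sqrt{3\,\Prob(F)}+o(1).
\]
The upper limit of the right side tends to zero with $\delta$. On the other hand, $\hat\tau_{SRA}=N^{-1}\sum_iX_i$ whenever both groups contain both values of $X$, which has probability tending to one. The central limit theorem and Fatou's lemma finish the proof.
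\end{proof}

\begin{lemma}\label{replay}
Let $\alpha$ be the probability, given $\cS$, that a replay is accepted. Then $\alpha>0$ almost surely, and given $\cS$ the history $H_n$ has the law of an accepted replay. Moreover, write $\mathbf L=(L_{gc})$. For any $u>0$ and any finite set $\mathcal L$ of integer arrays that depends only on $\mathbf R$,
\begin{equation}\label{accept}
\Prob(\alpha\leq u,\ \mathbf L\in\mathcal L\,|\,\mathbf R)\leq\frac{u\,|\mathcal L|}{\prod_{g,c}(R_{gc}+1)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q_{gc}$ be the law of $[\mathbf X,Y(g)]$ given $C=c$. Given the past and its own covariates and potential outcomes, a unit $i>n$ is retained at level $g$ with probability $\pi_{ig}\cdot\varepsilon/\pi_{ig}=\varepsilon$. It follows that $\mathbf R$ is independent of $H_n$ and that $R_{gc}$ is Binomial$(r,\varepsilon p_c)$. It also follows that, given $(H_n,\mathbf R)$, the retained observations are independent, with law $Q_{gc}$ at level $g$ in cell $c$.

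Condition on $\mathbf R$. The history and the padding observations are in one-to-one correspondence with $(\mathbf g,\mathbf c,\mathbf L,\mathbf z)$. Here $\mathbf g$ and $\mathbf c$ list the levels and labels of the first $n$ units, and $z_{gc}$ lists pool $(g,c)$ in order of arrival. Define the $\sigma$-finite measure
\[
\lambda(\mathbf c,\mathbf L,d\mathbf z)=\prod_{i\leq n}p_{c_i}\prod_{g,c}\frac{Q_{gc}^{\otimes L_{gc}}(dz_{gc})}{R_{gc}+1}.
\]
Multiplying conditional laws in time order shows that $(\mathbf g,\mathbf c,\mathbf L,\mathbf z)$ has law $q\,d\lambda$, with counting measure in $\mathbf g$, where
\begin{equation}\label{density}
q(\mathbf g;\mathbf c,\mathbf L,\mathbf z)=1\{0\leq L_{gc}-N_{gc}\leq R_{gc}\text{ for all }g,c\}\prod_{i\leq n}\pi_{ig_i}(H_{i-1}).
\end{equation}
In this formula the counts $N_{gc}$ and the histories are read from $(\mathbf g,\mathbf c,\mathbf z)$.

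Two facts complete the argument. First, $q$ is also the probability that a replay whose shuffles produce $(\mathbf c,\mathbf z)$ draws the levels $\mathbf g$ and is accepted. Second, $\lambda$ and $\cS$ are invariant under permutations of $\mathbf c$ and of each $z_{gc}$.

For a nonnegative measurable function $f$ of the history, let
\[
u_f(\cS)=\E[f(H_n^*)1\{\text{accepted}\}|\cS].
\]
By the first fact, $u_f$ is the average of $\sum_{\mathbf g}qf$ over all these permutations. By the second, for every nonnegative measurable $\phi$,
\[
\E[f(H_n)\phi(\cS)|\mathbf R]=\int\phi\sum_{\mathbf g}qf\,d\lambda=\int\phi\,u_f\,d\lambda.
\]
Taking $f=1$ shows that the law of $\cS$ is induced by $\alpha\,d\lambda$. Hence $\alpha>0$ almost surely. Since $u_f=0$ where $\alpha=0$, we obtain $\E[f(H_n)|\cS]=u_f/\alpha$, which is the mean of $f$ over an accepted replay. Finally, the left side of \eqref{accept} is at most $u\,\lambda(\mathbf L\in\mathcal L)$, which is at most the right side.
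\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Given $\cS$, the replays are independent of each other and of $H_n$. By Lemma \ref{replay}, given $(\cS,B^*)$, the $1+B^*$ vectors averaged in step 5 are i.i.d., with the law of $\hmu_{SM,n}$ given $\cS$. This proves equality of the means, and Jensen's inequality gives the convex comparison. The average has conditional variance $\Var(\hmu_{SM,n}|\cS)/(1+B^*)$, which proves \eqref{identity}.

(b) By (a), it is enough to prove that
\begin{equation}\label{cost}
\MSE(\hmu_{SM,n})-\MSE(\hmu_{SM})\preceq Ks^2rN^{-2}\,\mathbf I.
\end{equation}
For a unit vector $\mathbf a$, and with $\cE$ as in Lemma \ref{mart}, put
\[
\zeta=\mathbf a'(\hmu_{SM,n}-\bm\mu),\qquad\zeta^+=\mathbf a'(\hmu_{SM}-\bm\mu),\qquad\tilde\zeta=1_{\cE}\sum_ga_g\frac{M_g(N)}{N_g(n)}.
\]
The martingale property gives $\E(\tilde\zeta|H_n)=1_{\cE}\zeta$, so $\|1_{\cE}\zeta\|_2\leq\|\tilde\zeta\|_2$. On $\cE$ we have $|N_g(n)^{-1}-N_g(N)^{-1}|\leq Kr/N^2$, so $\|\tilde\zeta-1_{\cE}\zeta^+\|_2\leq KsrN^{-3/2}$. Also $\|1_{\cE^c}\zeta\|_2\leq KsN^{-2}$. Therefore
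\[
\|\zeta\|_2\leq\|\zeta^+\|_2+KsrN^{-3/2}.
\]
Since $\|\zeta\|_2\leq KsN^{-1/2}$, it follows that $\|\zeta\|_2^2-\|\zeta^+\|_2^2\leq Ks^2rN^{-2}$.
\end{proof}

The remaining proofs use a version of the standard stack representation of a bandit [\citet{lattimore}, chapter 4]. Take the following independent objects: i.i.d.\ labels $C_1,\dots,C_n$; the array $\mathbf R$; uniform seeds $\upsilon_1,\dots,\upsilon_n$; and, for each $(g,c)$, an infinite i.i.d.\ \textit{stack} of draws from $Q_{gc}$. Let $\cF$ be the $\sigma$-field that they generate.

Use $\upsilon_i$ to draw $A_i$ from $\bm\pi_i(H_{i-1})$, and let $O_i$ be the next entry of stack $(A_i,C_i)$. Draw $D_{gc}$ as in step 2, and let pool $(g,c)$ consist of the first $L_{gc}$ entries of its stack. Given $\mathbf R$, this construction again has law $q\,d\lambda$, with $q$ as in \eqref{density}. We may therefore work with it.

The next lemma shows that the padding hides the exact counts $N_{gc}$.

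\begin{lemma}\label{hide}
Let Assumptions \ref{sampling}--\ref{tuning} hold.

(i) Let $\cG\subseteq\cF$ be a $\sigma$-field for which the stacks, $\mathbf R$, and $(n_c)$ are measurable. Then $\cS$ is measurable with respect to $\sigma(\cG,\mathbf L)$. Suppose that $t_1,\dots,t_G\geq0$ are $\cG$-measurable functions of $H_n$ with $N_g(n)-t_g=o_p(rp)$. If $Z$ is $\cF$-measurable, $\|Z\|_2=O(1)$, and $\E|\E(Z|\cG)|\to0$, then $\E|\E(Z|\cG,\mathbf L)|\to0$.

(ii) For every rule, $B^*\to\infty$ in probability.
\end{lemma}

\begin{proof}
(i) The pools are determined by the stacks and $\mathbf L$, which proves the first claim. Put $\nu_{gc}=\lfloor t_gp_c\rfloor$ and
\[
\kappa=\min\left\{1,\ \sum_{g,c}\frac{|N_{gc}-\nu_{gc}|}{R_{gc}+1}\right\}.
\]
The binomial variable $R_{gc}$ is independent of $H_n$ and satisfies $\E[(R_{gc}+1)^{-1}]\leq(\varepsilon rp_c)^{-1}$. Using $J\leq1/p$, we get
\[
\E(\kappa|H_n)\leq\frac1{\varepsilon r}\sum_{g,c}\frac{|N_{gc}-N_g(n)p_c|+1}{p_c}+\frac1{\varepsilon rp}\sum_g|N_g(n)-t_g|.
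\]
The martingale $N_{gc}-N_g(n)p_c=\sum_{i\leq n}W_{ig}(1\{C_i=c\}-p_c)$ has second moment at most $np_c$. The first term thus has mean at most $K(\sqrt Np^{-3/2}+p^{-2})/r$. This tends to zero by Assumption \ref{tuning}, which also implies $p\geq1/N$ for large $N$. The second term is $o_p(1)$. Since $\kappa\leq1$, we conclude that $\|\kappa\|_2\to0$.

Given $\cF$, the array $\mathbf L$ is uniform on $\prod_{g,c}\{N_{gc},\dots,N_{gc}+R_{gc}\}$. This law is within total variation distance $\kappa$ of the uniform law on
\[
\mathcal B=\prod_{g,c}\{\nu_{gc},\dots,\nu_{gc}+R_{gc}\}.
\]
Let $\phi$ be $\sigma(\cG,\mathbf L)$-measurable with $|\phi|\leq1$. Write $\phi=\phi_{\mathbf L}$, where each $\phi_{\mathbf l}$ is $\cG$-measurable and bounded by one. Let $\bar\phi$ be the average of $\phi_{\mathbf l}$ over $\mathbf l\in\mathcal B$. Then $\bar\phi$ is $\cG$-measurable and $|\E(\phi|\cF)-\bar\phi|\leq2\kappa$. Hence
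\[
|\E(Z\phi)|\leq\E|\E(Z|\cG)|+2\|Z\|_2\|\kappa\|_2\to0.
\]
Take $\phi$ to be the sign of $\E(Z|\cG,\mathbf L)$.

(ii) The bound on $\kappa$ did not use $\cG$, so it applies with $t_g=N_g(n)$. For this choice, $\Prob(\mathbf L\notin\mathcal B)\leq\E\kappa\to0$. Let $\mathcal L$ be the union of the boxes $\mathcal B$ over the at most $N^{G-1}$ possible values of the vector of group sizes. By \eqref{accept},
\[
\Prob(\alpha\leq u)\leq uN^{G-1}+\E\kappa.
\]
Taking $u=N^{1/2-G}$ shows that $B\alpha\geq\sqrt N$ with probability tending to one. The claim follows because $B^*$ is Binomial$(B,\alpha)$ given $\cS$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gain}]
Take any sequence of unit vectors $\mathbf a$. Put $b_g=a_g/t_g$ and $v=\sqrt\ell/N$. The $b_g$ are functions of $H_k$ and are bounded by $K/N$. Define $\zeta=\mathbf a'(\hmu_{SM,n}-\bm\mu)$ and
\[
\zeta_j=\sum_gb_gM_g(j),\qquad Z=\sum_{i=k+1}^n\sum_gb_g(W_{ig}-\pi_{ig})h_g(C_i).
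\]
By Lemma \ref{mart}(i), both $\|Z\|_2$ and $\|\zeta_n-\zeta_k\|_2$ are $O(v)$, and $Z^2/v^2$ is uniformly integrable.

\textit{Step 1: linearization.} On the event $\cE$ of Lemma \ref{mart},
\[
|N_g(n)-t_g|\leq|N_g(n)-N_g(k)-\ell\pi_{k+1,g}|\leq\ell.
\]
In particular, \eqref{forecast} gives $N_g(n)-t_g=o_p(rp)=o_p(\ell)$. Also on $\cE$,
\[
|\zeta-\zeta_n|\leq KN^{-2}\sum_g|M_g(n)|\,|N_g(n)-t_g|.
\]
Since $M_g(n)^2/N$ is uniformly integrable, $\|1_{\cE}(\zeta-\zeta_n)\|_2=o(\ell N^{-3/2})=o(v)$. On $\cE^c$, both $|\zeta|$ and $|\zeta_n|$ are at most $K\Theta$. Hence $\|\zeta-\zeta_n\|_2=o(v)$ and $\|\zeta-\zeta_k\|_2=O(v)$.

\textit{Step 2: covariances.} Let $\bm\Gamma_C$ have entries $\E[h_g(C)h_{g'}(C)]=\E[h_g(C)V(g')]$. Both $Z$ and $\zeta_n-\zeta_k$ are sums of martingale differences. Given $H_{i-1}$, the variance of the $i$th term of $Z$ and its covariance with $\zeta_i-\zeta_{i-1}$ both equal
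\[
\mathbf b'\big\{[\diag(\bm\pi_i)-\bm\pi_i\bm\pi_i']\circ\bm\Gamma_C\big\}\mathbf b.
\]
Because $\bm\Gamma_C\to\bm\Gamma$,
\begin{equation}\label{cov}
\E[Z(\zeta_n-\zeta_k)]=\E Z^2=\sum_{i=k+1}^n\E[\mathbf b'\bm\Omega(\bm\pi_i)\mathbf b]+o(v^2).
\end{equation}

\textit{Step 3: conditioning.} Let $\cG$ be generated by the stacks, $\mathbf R$, all the labels, and $\upsilon_1,\dots,\upsilon_k$. Put $\cS'=\sigma(\cG,\mathbf L)$. The history $H_k$ is $\cG$-measurable. Given $\cG$ and the earlier seeds, $W_{ig}$ has mean $\pi_{ig}$ for $i>k$, so $\E(Z|\cG)=0$. Lemma \ref{hide}(i) gives $\E|\E(Z|\cS')|=o(v)$. Uniform integrability of $Z^2/v^2$ then gives $\|\E(Z|\cS')\|_2=o(v)$.

Put $\chi=\zeta-\E(\zeta|\cS')$. Since $\zeta_k$ is $\cS'$-measurable, $\|\chi\|_2\leq\|\zeta-\zeta_k\|_2=O(v)$, and
\[
\E(Z\chi)=\E\big[\{Z-\E(Z|\cS')\}(\zeta-\zeta_k)\big]=\E Z^2+o(v^2).
\]

\textit{Step 4: the gain.} Let $w=\E[B^*/(1+B^*)|\cS]\in[0,1]$. By Lemma \ref{hide}(ii), $w\to1$ in probability, so $\|(1-w)Z\|_2=o(v)$. Since $\cS'$ contains $\sigma(\cS)$, equation \eqref{identity} gives
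\begin{align*}
\mathbf a'[\MSE(\hmu_{SM,n})-\MSE(\hmu_{RP})]\mathbf a&=\E[w\Var(\zeta|\cS)]\geq\E(w\chi^2)\\
&\geq2\E(wZ\chi)-\E(wZ^2)\\
&\geq2\E(Z\chi)-\E Z^2-2\|(1-w)Z\|_2\|\chi\|_2\\
&=\E Z^2+o(v^2).
\end{align*}
By \eqref{cost}, replacing $\hmu_{SM,n}$ with $\hmu_{SM}$ lowers the left side by at most $Ks^2r/N^2=o(v^2)$. Substitute \eqref{cov}, note that $\mathbf b=\mathbf T^{-1}\mathbf a/N$, and multiply by $N$. The sequence $\mathbf a$ was arbitrary, so the matrix inequality follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{strict}]
The quadratic form $\sum_{g<g'}\E[(b_gm_g-b_{g'}m_{g'})^2]$ vanishes only if all the $b_gm_g$ coincide. By the conditions on the $m_g$, this forces $\mathbf b=\mathbf0$. The rule is clipped and $t_g\leq N$. Hence \eqref{quad} gives a constant $c_0>0$, depending only on $\varepsilon$ and the population, such that $\mathbf T^{-1}\bm\Omega(\bm\pi_i)\mathbf T^{-1}\succeq c_0\mathbf I$.

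For $j=1,2,\dots$, choose cells with smallest probability $p^{(j)}>0$ such that $\E[Y(g)|C]\to\E[Y(g)|\mathbf X]$ in mean square as $j\to\infty$. Choose $0<f_j\leq1/(4j)$ so that the upper limit in \eqref{cont} at $f=3f_j$ is less than $p^{(j)}/j^2$. Put $\delta_j=f_j/j$.

Suppose that the conclusion fails for each of these choices. We can then pick increasing sample sizes $N_j$ at which the smallest eigenvalue in the corollary is at most $\delta_j$, the maximum in \eqref{cont} at $f=3f_j$ is at most $p^{(j)}/j^2$, and $\delta_j(p^{(j)})^{3/2}\sqrt{N_j}\geq j$.

Along this sequence take $r=\lceil\delta_jN_j\rceil$ and $\ell=\lceil f_jN_j\rceil$. Assumption \ref{tuning} holds, $r=o(\ell)$, $\ell\leq jr$, and $k+1\geq(1-3f_j)N_j$. Separating the martingale $\sum_{k<i\leq n}(W_{ig}-\pi_{ig})$ from the drift gives
\[
\E|N_g(n)-N_g(k)-\ell\pi_{k+1,g}|\leq\sqrt\ell+\ell p^{(j)}/j^2\leq2rp^{(j)}/j.
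\]
So \eqref{forecast} holds. The proof of Theorem \ref{gain} applies along any sequence of sample sizes. It shows that the smallest eigenvalue is at least $[c_0-o(1)]\ell/N_j$, which is at least $c_0j\delta_j/2$ for large $j$. This contradicts the upper bound $\delta_j$.
\end{proof}

\begin{proof}[Proof of \eqref{ts}]
Apply Lemma \ref{mart}(ii) with $i$ in place of $n$. On $\cE$, the $g$th subsample mean changes between times $i$ and $j$ by at most
\[
d_g=K|M_g(j)-M_g(i)|/N+K(j-i)|M_g(i)|/N^2,
\]
and $\|d_g\|_2\leq Ks\sqrt{j-i}/N$. The two normal laws used for level $g$ have variances of order $1/N$, with ratio $1+O((j-i)/N)$. Their total variation distance is therefore at most $K[\sqrt Nd_g+(j-i)/N]$. Each assignment probability changes by at most the sum of these distances over $g$. Take expectations and add the exponentially small probability of $\cE^c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{efficient}]
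Fix $g$ and write $M_g(n)=\Psi+\Delta$, where
\[
\Psi=\sum_{i\leq n}\big\{W_{ig}[V_i(g)-h_g(C_i)]+\rho_gh_g(C_i)\big\},\qquad\Delta=\sum_{i\leq n}(W_{ig}-\rho_g)h_g(C_i).
\]

\textit{Step 1: conditioning on $\cS$ preserves $\Psi$.} Add to $\Psi$ the residuals $Y-\mu_g-h_g(C)$ of the padding observations at level $g$. The result is a function of $\cS$. The added sum has second moment
\[
\sum_c\E(D_{gc})\Var[Y(g)|C=c]\leq rs^2.
\]
Therefore $\|\E(\Psi|\cS)-\Psi\|_2\leq s\sqrt r=o(\sqrt N)$.

\textit{Step 2: conditioning on $\cS$ removes $\Delta$.} Let $\cG$ be generated by the stacks, $\mathbf R$, and $(n_c)$. Let $\cF_i$ be generated by $\cG$, all the seeds, and $C_1,\dots,C_{i-1}$. Then $W_{ig}$ is $\cF_i$-measurable, and $C_i,\dots,C_n$ are exchangeable given $\cF_i$. Put
\[
\bar h_i=\frac1{n-i+1}\sum_{j=i}^nh_g(C_j),\qquad d_j=N_g(j)-j\rho_g.
\]
By exchangeability, for every $j\geq i$,
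\[
\E[(W_{ig}-\rho_g)h_g(C_i)|\cG]=\E[(W_{ig}-\rho_g)\bar h_j|\cG].
\]
Let $1\leq\ell\leq n$ and $k=n-\ell$. Using $j=\max(i,k+1)$ and summing over $i$, we obtain
\[
\E(\Delta|\cG)=\E\Big[d_k\bar h_{k+1}+\sum_{i=k+1}^n(W_{ig}-\rho_g)\bar h_i\,\Big|\,\cG\Big].
\]
Now $\|\bar h_i\|_2\leq s/\sqrt{n-i+1}$ and $\|d_k\|_2\leq\|d_n\|_2+\ell$. Hence
\[
\E|\E(\Delta|\cG)|\leq s\|d_n\|_2/\sqrt\ell+3s\sqrt\ell.
\]
Since $d_n/n$ is bounded by one and tends to zero in probability, $\|d_n\|_2=o(N)$. With $\ell=\max\{1,\lceil\|d_n\|_2\rceil\}$, the bound is $o(\sqrt N)$. Lemma \ref{hide}(i), applied with $t_g=n\rho_g$ and $Z=\Delta/\sqrt N$, gives $\E(\Delta|\cS)=o_p(\sqrt N)$.

\textit{Step 3: the estimator.} The event $\{|\sum_cL_{gc}-n\rho_g|\leq2r\}$ is determined by $\cS$. It has probability tending to one because $0\leq\sum_cD_{gc}\leq r$. On this event $|N_g(n)-n\rho_g|\leq3r$, so the $g$th entry of $\hmu_{SM,n}-\bm\mu$ equals $[1+O(r/N)]M_g(n)/(n\rho_g)$, with a nonrandom bound on the $O(r/N)$ term. Steps 1 and 2 and $\|M_g(n)\|_2\leq s\sqrt N$ now give
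\[
\E(\hat\mu_{SM,n,g}|\cS)-\mu_g=\frac{\Psi}{n\rho_g}+o_p(N^{-1/2}),\qquad\Var(\hat\mu_{SM,n,g}|\cS)=O_p(N^{-1}).
\]
Given $(\cS,B^*)$, the estimator $\hat\mu_{RP,g}$ has the same conditional mean, and its conditional variance is smaller by the factor $1+B^*$. Lemma \ref{hide}(ii) and the conditional Chebyshev inequality yield
\[
\hat\mu_{RP,g}-\mu_g=\frac{\Psi}{n\rho_g}+o_p(N^{-1/2}).
\]

\textit{Step 4: the limit.} The martingale
\[
\frac\Psi{\rho_g}-\sum_{i\leq n}\psi_{ig}=\sum_{i\leq n}\left(\frac{W_{ig}}{\rho_g}-1\right)[m_g(\mathbf X_i)-h_g(C_i)]
\]
has norm $o(\sqrt N)$ by Assumption \ref{tuning}, and $\|\sum_{i>n}\psi_{ig}\|_2=O(\sqrt r)$. Since $n/N\to1$, the asymptotic representation follows.

Given $(H_{i-1},A_i)$, the vector $\bm\psi_i$ has mean zero and variance
\[
\diag\big(W_{ig}\,\E\,\Var[Y(g)|\mathbf X]/\rho_g^2\big)+\bm\Gamma.
\]
The average of these matrices converges in probability to $\mathbf V_*$. The norms $\|\bm\psi_i\|$ are bounded by i.i.d.\ square-integrable variables, so the Lindeberg condition holds. These are the two hypotheses of the martingale central limit theorem with a constant limiting variance [\citet{hall}, Corollary 3.1]. Applying it to each linear combination completes the proof.
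\end{proof}

\end{document}
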